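\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{testcase}{Case study}[section]
\newtheorem{assumption}{A\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LAb}{\mathcal{L}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Grass}{\mathrm{Grass}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short convergence proof for nonlinear matrix recovery\\ on the Grassmann manifold}
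\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyens, Cartis and Eftekhari recover high-rank matrices by alternating a gradient step with a truncated singular value decomposition. They prove that, under a spectral gap assumption, every bounded sequence of iterates has finite length and converges to a critical point. We give a proof of about one page, whose only non-elementary ingredient is the classical \L ojasiewicz inequality in Euclidean space. It treats the matrices first and the subspaces afterwards. As a by-product, the matrices converge without any gap, and the theorem extends to the scheme with several gradient steps per iteration. An example shows that the subspaces do need the gap.

\noindent\textbf{Keywords:} nonlinear matrix recovery, alternating minimization, Grassmann manifold, \L ojasiewicz inequality.
\end{abstract}

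\section{Introduction}

A matrix of high rank can sometimes be reconstructed from few linear measurements, because its columns satisfy nonlinear relations. They may lie on an algebraic variety, for example, or form a few clusters. The resulting optimization problems are nonconvex and their critical points need not be isolated. A proof that the gradient tends to zero therefore leaves open whether the iterates of an algorithm converge.

\paragraph{Problem description}
In the approach of Goyens, Cartis and Eftekhari~\cite{GCE}, a feature map is applied to the columns of the unknown matrix $X$, and a subspace $\U$ of dimension $r$ is fitted to the features. The algorithm takes a gradient step in $X$ and then minimizes exactly in $\U$. Our subject is their finite length theorem for the pairs $(X_k,\U_k)$~\cite[Theorem~7.8]{GCE}.

\paragraph{Related work}
The proof in~\cite{GCE}, which is the only one we know of, follows the pattern of Bolte, Sabach and Teboulle~\cite{BST} and measures each step in both variables at once. It bounds the new gradient by the previous step, using Lipschitz continuity of the Riemannian gradient. It derives a sufficient decrease in the product distance from Wedin's perturbation theorem. It then patches Riemannian Kurdyka--\L ojasiewicz inequalities together over the limit set, and concludes with a lemma on the series $\sum a_k^2/a_{k-1}$.

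The devices used below also have precedents. In~\cite{AMA}, Absil, Mahony and Andrews prove convergence of descent methods for analytic functions whose decrease dominates the gradient norm times the step length. Our summation~\eqref{eq:integral} is their argument, applied to one block of variables. In~\cite{Usch}, Uschmajew simplifies the analysis of the higher-order power method by passing to an unconstrained analytic cost and applying~\cite{AMA}. In~\cite[Theorem~10]{Ochs}, Ochs gives an abstract convergence theorem that allows a bounded auxiliary sequence which need not converge. Our subspaces initially play that role. The uniformity of the \L ojasiewicz exponent on a limit set appears in~\cite{AB,BST}, and the function~\eqref{eq:F} is familiar from subspace tracking~\cite{Yang}. The step size bound is the textbook one~\cite{NW}, and~\eqref{eq:DK} is the identity behind the Davis--Kahan theorem~\cite{DK}. None of these results is invoked in the proof.

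\paragraph{Contribution and outline of the paper}
The simplification comes from the order of the argument. After an exact subspace step, the whole gradient lies in the $X$ block. The Armijo condition and the \L ojasiewicz inequality then bound the length of $(X_k)$, however the subspaces move. Once $X_k$ is known to converge, a one-line identity between eigenvectors bounds the length of $(\U_k)$. We need no gradient bound in terms of the previous step, no decrease in the product distance, no Wedin theorem, no Kurdyka--\L ojasiewicz theory on manifolds and no series lemma.

Sections~\ref{sec:problem} and~\ref{sec:algo} recall the problem and the algorithm. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:more}, on which that proof does not depend, treats several gradient steps and the necessity of the gap.

\paragraph{Notations}
Matrix spaces carry the Frobenius inner product and its norm $\norm{\cdot}$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\geq\lambda_2\geq\cdots$. For $1\leq r<p$, we write $\Grass(p,r)$ for the manifold of $r$-dimensional subspaces of $\R^p$. A subspace $\U$ is represented by $U\in\R^{p\times r}$ with $U^\top U=\I$ and $\range(U)=\U$.

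\section{The recovery problem on the Grassmann manifold}\label{sec:problem}

Linear measurements define an affine space $\LAb=\{X\in\R^{n\times s}:\A(X)=b\}$. We regard it as a Euclidean space, so gradients in $X$ are always projected onto the null space of $\A$. Let $G$ be a real analytic map from $\LAb$ to the symmetric $p\times p$ matrices. We minimize
\begin{equation}\label{eq:f}
f(X,\U)=\trace\big((\I-UU^\top)\,G(X)\big)\qquad\text{over }\M=\LAb\times\Grass(p,r).
\end{equation}
This covers all the costs in~\cite[Theorem~7.8]{GCE}.

\begin{testcase}[Features]
If the columns of $\Phi(X)\in\R^{N\times s}$ list the monomials of degree at most $d$ in the columns of $X$, take $p=N$ and $G=\Phi\Phi^\top$. Then $f(X,\U)=\norm{\Phi(X)-UU^\top\Phi(X)}^2$.
\end{testcase}

\begin{testcase}[Kernels]
Let $x_1,\dots,x_s$ be the columns of $X$ and take $p=s$. The monomial kernel gives $G_{ij}(X)=(x_i^\top x_j+c)^d$, and the Gaussian kernel gives $G_{ij}(X)=\exp(-\norm{x_i-x_j}^2/2\sigma^2)$.
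\end{testcase}

The Riemannian gradient of $f$ has two components. The first is $\grad_X f$, and the second is represented by $\grad_\U f=-2(\I-UU^\top)G(X)U$. The second vanishes exactly when $\U$ is invariant under $G(X)$.

\section{The alternating minimization algorithm}\label{sec:algo}

Algorithm~\ref{algo} is~\cite[Algorithm~4]{GCE} with tolerance zero. In that paper $G(X)$ is a Gram matrix, so its leading eigenvectors are given by a truncated singular value decomposition of the feature or kernel matrix. Ties between eigenvalues may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Alternating minimization with one gradient step~\cite{GCE}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Given:} $X_0\in\LAb$, $\bar\alpha>0$ and $\beta,\tau\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Let $U_k$ contain orthonormal eigenvectors of $G(X_k)$ for $\lambda_1,\dots,\lambda_r$, and $\U_k=\range(U_k)$.
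\State Set $g_k=\grad_X f(X_k,\U_k)$, and stop if $g_k=0$.
\State Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots$ that satisfies the Armijo condition
\Statex \hfil $f(X_k-\alpha g_k,\U_k)\leq f(X_k,\U_k)-\beta\alpha\norm{g_k}^2$.
\State Set $X_{k+1}=X_k-\alpha_k g_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\U_k$ is invariant under $G(X_k)$, we have $\grad f(X_k,\U_k)=(g_k,0)$. A run that stops does so at a critical point, so we consider infinite runs, in which $g_k\neq0$ for all $k$.

Write $f_k=f(X_k,\U_k)$. The $r$ leading eigenvectors of a symmetric matrix $G$ maximize $\trace(U^\top GU)$ subject to $U^\top U=\I$~\cite{Fan}. Hence $f_{k+1}\leq f(X_{k+1},\U_k)$, and the Armijo condition gives
\begin{equation}\label{eq:descent}
f_k-f_{k+1}\geq\beta\alpha_k\norm{g_k}^2=\beta\norm{g_k}\,\norm{X_{k+1}-X_k}>0.
\end{equation}

\section{Convergence of the iterates using the \L ojasiewicz inequality}\label{sec:main}

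We use the same distance as~\cite{GCE}.

\begin{definition}[Distance on $\M$]
Let $\U,\V\in\Grass(p,r)$ have principal angles $\phi_1,\dots,\phi_r$, whose cosines are the singular values of $U^\top V$. If $u_1,\dots,u_r$ and $v_{r+1},\dots,v_p$ are orthonormal bases of $\U$ and $\V^\perp$, then
\begin{equation}\label{eq:dist}
\dist(\U,\V)^2:=\sum_{i=1}^r\sin^2\phi_i=r-\norm{U^\top V}^2=\sum_{i\leq r<j}(u_i^\top v_j)^2.
\end{equation}
On $\M$, set $\dist\big((X,\U),(X',\V)\big)^2=\norm{X-X'}^2+\dist(\U,\V)^2$.
\end{definition}

The Grassmann manifold is compact, so $\M$ is complete for this distance.

\begin{assumption}[Spectral gap]\label{gap}
Every accumulation point $X$ of $(X_k)$ satisfies $\lambda_r(G(X))>\lambda_{r+1}(G(X))$.
\end{assumption}

The gap assumption of~\cite{GCE} implies A\ref{gap}, because there $\lambda_i(G(X))=\sigma_i(\Phi(X))^2$. Their Lipschitz assumption on the features is not needed. In place of the Kurdyka--\L ojasiewicz property on $\M$, which they quote, we quote its classical Euclidean special case.

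\begin{lemma}[{\L ojasiewicz inequality~\cite[p.~92]{Loj}}]\label{lem:loj}
Let $F$ be a real analytic function on a Euclidean space, and let $\bar z$ be a point of that space. There is $\theta\in(0,1)$ such that $\norm{\nabla F(z)}\geq|F(z)-F(\bar z)|^\theta$ for all $z$ near $\bar z$.
\end{lemma}

The inequality is often written with a positive constant factor. That factor is removed by increasing $\theta$ and shrinking the neighbourhood.

Part (ii) of the following theorem contains~\cite[Theorem~7.8]{GCE}.

\begin{theorem}\label{thm:main}
Suppose that Algorithm~\ref{algo}, applied to~\eqref{eq:f}, produces a bounded sequence $(X_k,\U_k)_{k\in\mathbb N}$.
\begin{itemize}
\item[(i)] We have $\sum_k\norm{X_{k+1}-X_k}<\infty$, so $X_k$ converges to some $X_*\in\LAb$. Every accumulation point of $(X_k,\U_k)$ is a critical point of $f$ on $\M$.
\item[(ii)] If A\ref{gap} holds, then
\[
\sum_{k}\dist\big((X_k,\U_k),(X_{k+1},\U_{k+1})\big)<\infty,
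\]
and $(X_k,\U_k)$ converges to a critical point of $f$ on $\M$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the matrices have finite length.}
On the Euclidean space $\LAb\times\R^{p\times r}$, define the analytic function
\begin{equation}\label{eq:F}
F(X,Y)=\trace\big((\I-YY^\top)^2\,G(X)\big).
\end{equation}
Let $U^\top U=\I$ and $Q=\I-UU^\top$. Since $Q^2=Q$, we have $F(X,U)=f(X,\U)$. Since $QU=0$, the derivative of $(\I-YY^\top)^2$ at $U$ in a direction $H$ is $-UH^\top Q-QHU^\top$. Thus $\nabla_YF(X,U)=-2QG(X)U$, which vanishes at the iterates, and
\begin{equation}\label{eq:key}
F(X_k,U_k)=f_k,\qquad\norm{\nabla F(X_k,U_k)}=\norm{g_k}.
\end{equation}

The values $f_k$ are bounded and, by~\eqref{eq:descent}, strictly decreasing. Let $f_*$ be their limit and set $e_k=f_k-f_*>0$. We claim that, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:claim}
\norm{g_k}\geq e_k^{\theta}\qquad\text{for all large }k.
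\end{equation}
Otherwise there are indices $k_j\to\infty$, $j\geq2$, with $\|g_{k_j}\|<e_{k_j}^{1-1/j}$. Along a subsequence, the bounded points $(X_{k_j},U_{k_j})$ tend to some $\bar z$, and $F(\bar z)=f_*$. Lemma~\ref{lem:loj} at $\bar z$ and~\eqref{eq:key} give $\theta<1$ with $\|g_{k_j}\|\geq e_{k_j}^\theta$ far along this subsequence. This is a contradiction once $e_{k_j}<1$ and $1-1/j>\theta$.

By~\eqref{eq:descent} and~\eqref{eq:claim}, for all large $k$,
\begin{equation}\label{eq:integral}
\beta\norm{X_{k+1}-X_k}\leq\frac{e_k-e_{k+1}}{e_k^\theta}\leq\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt.
\end{equation}
These integrals add up to at most $\int_0^{e_0}t^{-\theta}\,dt<\infty$. Hence $(X_k)$ has finite length and a limit $X_*$.

\medskip
\emph{Step 2: the gradients tend to zero.}
The $g_k$ are bounded, so a closed ball $B\subset\LAb$ contains all the points $X_k-\alpha g_k$ with $0\leq\alpha\leq\bar\alpha$. Let $C>0$ bound the operator norm of $\nabla_X^2F$ on the compact set $B\times\{U:U^\top U=\I\}$. For these $\alpha$, Taylor's formula gives
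\[
f(X_k-\alpha g_k,\U_k)\leq f_k-\alpha(1-C\alpha/2)\norm{g_k}^2.
\]
Any trial step $\alpha\leq2(1-\beta)/C$ is therefore accepted, so $\alpha_k\geq\min\{\bar\alpha,\,2\tau(1-\beta)/C\}$. It follows that
\[
\norm{\grad f(X_k,\U_k)}=\norm{g_k}=\norm{X_{k+1}-X_k}/\alpha_k\to0.
\]
By continuity, every accumulation point is critical. This proves (i).

\medskip
\emph{Step 3: the subspaces have finite length.}
The matrices $G_k=G(X_k)$ tend to $G(X_*)$. By A\ref{gap} and the continuity of eigenvalues, there is $\gamma>0$ such that $\lambda_r(G_k)-\lambda_{r+1}(G_{k+1})\geq\gamma$ for all large $k$. Fix such a $k$. Let $u_1,\dots,u_r$ be the columns of $U_k$, and let $v_{r+1},\dots,v_p$ be an orthonormal basis of $\U_{k+1}^\perp$ with $G_{k+1}v_j=\lambda_j(G_{k+1})v_j$. For $i\leq r<j$,
\begin{equation}\label{eq:DK}
u_i^\top(G_k-G_{k+1})v_j=\big(\lambda_i(G_k)-\lambda_j(G_{k+1})\big)\,u_i^\top v_j,
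\end{equation}
and the difference of eigenvalues is at least $\gamma$. Squaring, summing over $i\leq r<j$ and using~\eqref{eq:dist}, we obtain
\[
\gamma\dist(\U_k,\U_{k+1})\leq\norm{G_k-G_{k+1}}\leq L\norm{X_k-X_{k+1}},
\]
where $L$ bounds the derivative of $G$ on $B$. The right-hand side is summable by Step~1. So $(X_k,\U_k)$ has finite length and converges in the complete space $\M$. Its limit is critical by (i).
\end{proof}

\section{Extension and sharpness of the result}\label{sec:more}

\subsection{Several gradient steps per iteration}

The finite length theorem of~\cite{GCE} concerns only the scheme with one gradient step. Their full scheme~\cite[Algorithm~2]{GCE}, with zero final tolerances and the adaptive inner tolerance, works as follows. Fix $\eta\in(0,1)$. Starting from $X_k$, take Armijo gradient steps on $f(\cdot,\U_k)$ until the gradient norm is at most $\eta\norm{g_k}$, and call the result $X_{k+1}$. If $\grad_\U f(X_{k+1},\U_k)=0$, keep $U_{k+1}=U_k$. Otherwise compute $U_{k+1}$ as in Algorithm~\ref{algo}.

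\begin{corollary}
Theorem~\ref{thm:main} also holds for every bounded sequence $(X_k,\U_k)_{k\in\mathbb N}$ produced by this scheme.
\end{corollary}

\begin{proof}
In both cases of the update, $\U_k$ is invariant under $G(X_k)$, so~\eqref{eq:key} holds. Let $\ell_k$ be the total length of the inner steps from $X_k$ to $X_{k+1}$. Each starts at a point where the gradient norm exceeds $\eta\norm{g_k}$. Adding their Armijo conditions gives
\[
f_k-f_{k+1}\geq\beta\eta\norm{g_k}\ell_k>0
\]
in place of~\eqref{eq:descent}. Step~1 now yields $\sum_k\ell_k<\infty$. Step~2, applied to the first inner step, whose length is at most $\ell_k$, yields $g_k\to0$.

Under A\ref{gap}, apply Step~3 to consecutive indices $k<k'$ at which the subspace is recomputed. For large $k$, it gives $\gamma\dist(\U_k,\U_{k'})\leq L(\ell_k+\dots+\ell_{k'-1})$. The subspace does not move at the other indices, so its total displacement is finite.
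\end{proof}

\subsection{The role of the gap}

Part (ii) of Theorem~\ref{thm:main} fails without A\ref{gap}, even if every $\U_k$ is uniquely determined. Let $\LAb$ consist of the $6\times6$ matrices $X(u,v)$, $u,v\in\R$, whose first two columns are
\[
(u,v,v,0,0,0)^\top\qquad\text{and}\qquad(0,0,0,v,u,u)^\top,
\]
and whose other columns are zero. Take the monomial kernel with $d=1$ and $c=0$, so that
\[
G(X)=X^\top X=\operatorname{diag}(u^2+2v^2,\;2u^2+v^2,\;0,0,0,0),\qquad\norm{X}^2=3(u^2+v^2).
\]
Choose $r=1$, $\bar\alpha=5/4$, $\beta\leq3/8$ and $X_0=X(2,1)$.

Suppose that $X_k=X(u,v)$ with $|u|=2|v|>0$. Then $\U_k$ is the second coordinate axis and $f(\cdot,\U_k)=u^2+2v^2$. Hence $g_k=X(2u/3,4v/3)$ and $\norm{g_k}^2=32v^2/3$. The first trial point is $X(u/6,-2v/3)$. It lowers $f(\cdot,\U_k)$ from $6v^2$ to $v^2$, and it is accepted because $\beta\bar\alpha\norm{g_k}^2\leq5v^2$.

The new point has one third of the norm of $X_k$, and it satisfies the same hypothesis with $u$ and $v$ exchanged. By symmetry, $X_k\to0$ geometrically, while $\U_k$ alternates between the first two coordinate axes. Thus $\dist(\U_k,\U_{k+1})=1$ for every $k$. In particular, no sufficient decrease in the product distance holds along this run, although part (i) applies to it.

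\section{Conclusion}

The finite length theorem of~\cite{GCE} splits into two statements. Analyticity makes the matrices converge, because the exact subspace step leaves a gradient in the matrix variable only. The spectral gap then transfers finite length from the matrices to the subspaces, and it is needed only for that purpose.

\end{document}
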